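# Differentially Private Implicit Matrix Factorization with One-off Noise: A Threshold in the Latent Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Objective perturbation is attractive for private Implicit Matrix Factorization (IMF) because its noise is drawn once, however long training runs. Existing privacy proofs hold the user profiles fixed. When both factors are trained, the loss is non-convex and those proofs do not apply. We show that the user-level privacy of the trained item matrix is governed by the latent dimension $d$ and a public bound $r$ on the rank of the optimum. If $d\ge(1+\eta)r+O_\eta(\log(1/\delta))$, one Gaussian linear term gives $(\varepsilon,\delta)$-Differential Privacy (DP) once the number of users is a large enough multiple of the number of items. With high probability the perturbed loss has no spurious local minimum, and the excess loss does not grow with the numbers of users and items. The threshold is sharp. For the unweighted loss, many users and noise scale $\sigma$, the best possible $\delta$ is $\sigma^{-\max\{1,d-\lfloor r\rfloor+1\}}$ up to logarithmic factors. Finally, no distribution of one-off linear noise gives both pure DP and vanishing relative error.**

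## I. Introduction

IMF learns user and item profiles from binary records such as clicks and purchases [2], [3]. The item profiles are shared, so they must not reveal any user's history. Private training methods with end-to-end guarantees usually add fresh noise in each iteration and divide the privacy budget among the iterations [8]–[10].

Ran et al. [1], following Hua et al. [4], propose to avoid this accumulation by adding one-off noise to the loss. In their best configuration only the linear term is perturbed. Their privacy proof covers one update of the item matrix, with the user matrix fixed and identical on neighboring inputs. In actual training the user matrix depends on the data and on the noise. This leaves open the question behind the proposal: *if the noise is drawn once and both factors are trained to convergence, is the item matrix private?*

The classical analysis [5], [6] uses strong convexity to put noise vectors and outputs in bijection. A factorized loss is invariant under rotations of the latent space, so it is not convex even near a nonzero optimum. Worse, only some matrices can be minimizers, and which ones depends on the data. An output can therefore prove that a given user was absent.

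We answer the question using three observations. First, every minimizer passes a *balance test* that compares the two factors, and this test gives an attack. Second, when there are spare latent dimensions, the linear noise creates curvature. It does so in exactly the directions in which one user can bend the loss. Third, such curvature is enough for privacy without convexity. To see this, we compare the output law with that of a fictitious dataset in which a user has negative multiplicity.

Our contributions are as follows.

1) We prove that one-off Gaussian noise makes fully trained IMF user-level private above the rank threshold (Theorem 2). We assume no incoherence, spectral gap or sampling model, and we allow any smooth convex nonnegative user loss.
2) For the loss recommended in [1], we determine the exponent of $\delta$ at every latent dimension (Theorem 3). Up to the threshold, $\delta$ is about $1/\sigma$. Each further dimension gains one more factor of $1/\sigma$.
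3) We show that the private solution is, with high probability, the only second-order stationary point. For fixed problem constants, its excess loss is optimal over our class of losses up to logarithmic factors (Theorems 4 and 5).
4) We show that pure DP, the guarantee sought in [1], [4], is incompatible with accuracy for every one-off linear perturbation (Theorem 1).

Section II formulates the problem. Section III treats pure DP, Section IV develops the Gaussian solution, and Section V gives its guarantees. Sections VI and VII discuss related work and conclude. The longer proofs are in the appendix.

## II. Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product.

### A. Implicit Matrix Factorization

There are $n$ users with profiles $p_u\in\mathbb R^d$. The $m$ item profiles are the rows of $Q\in\mathbb R^{m\times d}$. The loss is

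$$L(P,Q)=\sum_{u=1}^n\Big[\ell_u(Qp_u)+\frac{\rho_u}2\|p_u\|^2+\frac12\langle Q,D_uQ\rangle\Big]+\frac\mu2\|Q\|_F^2 .$$

Fix public parameters $s,\rho,\mu>0$ and $\nu\ge1$, and put $c=(\nu-1)\mu/n$. A *record* is a triple $(\ell_u,\rho_u,D_u)$ in which $\ell_u:\mathbb R^m\to[0,\infty)$ is $C^2$ and

$$0\preceq\nabla^2\ell_u\preceq I,\qquad \ell_u(0)\le s/2,\qquad \rho_u\ge\rho,\qquad 0\preceq D_u\preceq cI .$$

Define

$$r=\frac{ns}{\rho\mu},\qquad R=\sqrt{\rho r},\qquad \Delta=\frac{s}{\sqrt\rho}+cR .$$

We assume $r\ge1$, so that $\Delta\le\nu s/\sqrt\rho$. As shown below, $r$ bounds the rank of an optimum and $\Delta$ is the scale of one user's gradient.

The main example is half the complementary loss of [1, Eqs. (13)–(14)], with parameters $\lambda>0$ and $\alpha_0\in(0,1]$. User $u$ has a row $y_u\in\{0,1\}^m$ with $s_u\le s$ ones, and

$$\ell_u(x)=\tfrac12\sum_{i:\,y_{ui}=1}(x_i-1)^2+\tfrac{\alpha_0}2\sum_{i:\,y_{ui}=0}x_i^2 .$$

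The frequency-based regularizer gives $\rho_u=\lambda(s_u+\alpha_0(m-s_u))$ and $D_u=\lambda(1-\alpha_0)\operatorname{diag}(y_u)$. Hence

$$\rho=\lambda\alpha_0m,\qquad\mu=\lambda\alpha_0n,\qquad\nu=1/\alpha_0,\qquad r=\frac{s}{\lambda^2\alpha_0^2m}.$$

In particular, $r$ does not depend on $n$. We call the case $\alpha_0=1$, recommended in [1], the *unweighted model*. There $s\le m$ is an integer and datasets consist of such binary rows.

### B. Differential Privacy

*Definition 1 ([15]):* Two datasets are neighbors if they differ in one user's record. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(Y)\in Z]\le e^\varepsilon\Pr[\mathcal M(Y')\in Z]+\delta$ for all neighbors $Y,Y'$ and Borel sets $Z$. The case $\delta=0$ is pure DP.

We use one random matrix estimate [16, Theorem II.13]. If $G$ is a $k\times d$ standard Gaussian matrix and $x>0$, each of

$$\|G\|\le\sqrt d+\sqrt k+x,\qquad s_{\min}(G):=\min_{\|v\|=1}\|G^Tv\|\ge\sqrt d-\sqrt k-x\tag{1}$$

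fails with probability at most $e^{-x^2/2}$.

### C. Problem Formulation

Let $F(Q)=\min_PL(P,Q)=\sum_uh_u(Q)+\frac\mu2\|Q\|_F^2$, where $h_u$ is the minimum over $p_u$ of the $u$-th bracket. The *one-off mechanism* draws a random matrix $B$ and releases

$$\hat Q\in\arg\min_{Q\in\mathbb R^{m\times d}}\;F(Q)-\sigma\langle B,Q\rangle .\tag{2}$$

Each user then computes her own profile locally. Only $\hat Q$ is published. In a cross-silo deployment, intermediate messages must be hidden by a trusted curator or secure computation. We do not impose the norm constraint used in [1].

A minimizer exists because $F(Q)\ge\frac\mu2\|Q\|_F^2$. It is unique for almost every $B$, because the convex conjugate of $F$ is differentiable almost everywhere.

For a given $Q$, let $p_u$ denote the optimal profile and let $a_u=\nabla\ell_u(Qp_u)$. Define

$$M(Q)=\sum_u\frac{a_ua_u^T}{\rho_u},\qquad S(Q)=\mu I+\sum_uD_u-M(Q),$$

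and the positive semidefinite operator $\mathcal A_uE=Ep_up_u^T+(D_u+a_ua_u^T/\rho_u)E$ on $\mathbb R^{m\times d}$. Let $F^*$ be the minimum of $F$ over all latent dimensions.

*Lemma 1:* The following hold.

(a) Each $h_u$ is $C^2$, with $\nabla h_u=a_up_u^T+D_uQ$, and $\nabla F(Q)=S(Q)Q$. Also $Q^Ta_u=-\rho_up_u$ and $\|a_u\|^2+\rho_u\|p_u\|^2\le s$, so $\|a_u\|\|p_u\|\le s/(2\sqrt\rho)$.

(b) For $Q,Q'$ with any numbers of columns, and with $a_u'$ evaluated at $Q'$,

$$F(Q')-F(Q)\ge\tfrac12\langle S(Q),Q'Q'^T-QQ^T\rangle+\tfrac12\sum_u\|a_u'-a_u\|^2 .\tag{3}$$

Thus $F$ is a convex function of $QQ^T$, and

$$F(Q+E)\ge F(Q)+\langle\nabla F(Q),E\rangle+\tfrac12\langle E,S(Q)E\rangle .\tag{4}$$

(c) For all $E$, $\;|h_u(Q+E)-h_u(Q)-\langle\nabla h_u(Q),E\rangle|\le\frac12\langle E,\mathcal A_uE\rangle$.

(d) If $\nabla^2F(Q)\succeq0$ and a unit vector $w$ has $\|Qw\|^2\le\rho/8$, then $S(Q)\succeq-(8\nu\mu\|Qw\|^2/\rho)I$.

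(e) All but the $k$ smallest eigenvalues of $S(Q)$ are at least $\mu(1-r/(k+1))$.

(f) There is a matrix $Q_0$ such that $S_0=S(Q_0)\succeq0$ and $S_0Q_0=0$. Any such $Q_0$ attains $F^*$ and has rank at most $r$. With $a_u^0$ evaluated at $Q_0$, every $Q$ satisfies

$$F(Q)-F^*\ge\tfrac12\langle Q,S_0Q\rangle+\tfrac12\sum_u\|a_u-a_u^0\|^2 .\tag{5}$$

*Proof:* See section A of the appendix. ■

## III. A Strawman Solution with Pure DP

The direct approach is to draw $B$ from a Laplace-type distribution and hope for pure DP. The following test rules this out.

*Lemma 2 (Balance test):* For every $B$, every minimizer $Q$ in (2) satisfies $Q^TS(Q)Q=\sigma Q^TB\succeq0$. In the unweighted model, this says

$$\mu Q^TQ\succeq\rho\sum_up_up_u^T .\tag{6}$$

*Proof:* Stationarity gives $S(Q)Q=\sigma B$. For a unit vector $w$, replacing $Q$ by $Q(I-2ww^T)$ leaves $F$ unchanged. Minimality therefore gives $w^TQ^TBw\ge0$. Lemma 1(a) gives (6). ■

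Condition (6) does not involve $B$. Anyone can evaluate it on the released matrix and a candidate dataset.

*Theorem 1:* Consider the unweighted model with $r\ge9$, $n$ divisible by 4, and any $d$. Let $B$ have any distribution. If (2) is $(\varepsilon,0)$-DP for some finite $\varepsilon$, then on some dataset, with probability one,

$$F(\hat Q)-F^*\ge\frac{ns}{32\sqrt r}\ge\frac{F^*}{16}.$$

*Proof:* Fix a row $y$ with $s$ ones, and let $p$ be its profile at $Q$. Put $\alpha=\sqrt\mu\|Q\|_F$ and $\beta=\sqrt{n\rho}\|p\|$. If all users hold $y$, the trace of (6) shows that the output has $\alpha\ge\beta$. Under pure DP all output laws have the same null sets. So $\alpha\ge\beta$ almost surely on every dataset.

Take the dataset with $n/4$ copies of $y$ and all other rows empty. Then

$$F(Q)=\frac n8\|Qp-y\|^2+\frac12\Big(\alpha^2+\frac{\beta^2}4\Big).$$

Let $x=\|Qp\|/\sqrt s$, so that $\alpha\beta\ge nsx/\sqrt r$. When $\alpha\ge\beta$, we have $\alpha^2+\beta^2/4\ge\frac54\alpha\beta$. Hence

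$$F(\hat Q)\ge\frac{ns}8\min_x\Big[(1-x)^2+\frac{5x}{\sqrt r}\Big]=\frac{ns}8\Big(\frac5{\sqrt r}-\frac{25}{4r}\Big).$$

A rank-one pair with $Qp=(1-2/\sqrt r)y$ and $\alpha=\beta/2$ shows that $F^*\le\frac{ns}8(\frac4{\sqrt r}-\frac4r)$. Subtract and use $r\ge9$. ■

## IV. The Full-fledged Solution

### A. Overview

From now on $B$ is standard Gaussian. The attack of Section III succeeds when $Q^TB$ is nearly singular, since one more user can then upset the balance.

The flat directions of the loss lie near a subspace of item space of dimension about $r$. On that subspace, $B$ is roughly an $r\times d$ Gaussian matrix, which is well conditioned once $d$ exceeds $r$. The equation $S\hat Q=\sigma B$ then keeps the eigenvalues of $S$ away from zero. Section IV-B proves this, accounting for the dependence of $S$ on $B$. Section IV-C turns the resulting curvature into privacy.

### B. Curvature from Noise

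Fix an integer $k\ge1$ with $r<k+1\le d$, and let $g=\mu(1-r/(k+1))$. Let the columns of $U$ be orthonormal eigenvectors for the $\min\{k,m\}$ smallest eigenvalues of $S_0$. The matrix $U$ does not depend on $B$.

Take $0<t\le\sqrt d$, $b\ge t$ and $\bar b\ge\max\{t,\sqrt m\}$. Call $B$ *regular* if

$$s_{\min}(U^TB)\ge t,\qquad\|U^TB\|\le b,\qquad\|B\|\le\bar b .$$

Put $\theta=\sigma t/(4R)$ and $\mathcal E=4\sigma b\sqrt kR+2\sigma^2d\bar b^2/g$. We will require

$$1024\,\nu\mu\,\mathcal E\,\bar b^2\le\rho g^2t^2 .\tag{7}$$

For the loss of [1], both $\mu$ and $g$ are proportional to $n$, so (7) is a lower bound on the number of users.

*Lemma 3:* Suppose that (7) holds and $B$ is regular. Write $S=S(\hat Q)$, and let $\mathcal S$ be the operator $E\mapsto SE$.

(a) We have $S\succeq\theta I$ and $F(\hat Q)-F^*\le\mathcal E$. The objective in (2) has no second-order stationary point other than $\hat Q$.

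(b) Every record, whether or not it belongs to the dataset, satisfies $\|\nabla h_u(\hat Q)\|_F\le2\Delta$ and

$$\|\mathcal S^{-1/2}\mathcal A_u\mathcal S^{-1/2}\|\le\frac{7\Delta\sqrt r}{\sigma t},\qquad\|\mathcal S^{-1/2}\mathcal A_u\mathcal S^{-1/2}\|_F\le\frac{7\Delta\sqrt d}{\sigma t}.$$

*Proof:* See section B of the appendix. ■

### C. Privacy from Curvature

Let $f,h$ be $C^2$ functions on $\mathbb R^N$, not necessarily convex. Fix $0<\varepsilon\le1\le\Lambda$.

*Definition 2:* A point $x$ is *certified* if there are matrices $\mathcal S\succ0$ and $\mathcal A\succeq0$ such that, for all $E$,

$$f(x+E)-f(x)-\langle\nabla f(x),E\rangle\ge\tfrac12\langle E,\mathcal SE\rangle,$$
$$|h(x+E)-h(x)-\langle\nabla h(x),E\rangle|\le\tfrac12\langle E,\mathcal AE\rangle,$$

and $\mathcal W=\mathcal S^{-1/2}\mathcal A\mathcal S^{-1/2}$ satisfies

$$\|\mathcal W\|\le\frac\varepsilon{4\Lambda},\qquad\max\Big\{\|\mathcal W\|_F,\frac{\|\nabla h(x)\|}\sigma\Big\}\le\frac\varepsilon{4\sqrt\Lambda}.$$

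*Lemma 4:* Let $x_0$ and $x_1$ be global minimizers of $f-\sigma\langle B,\cdot\rangle$ and $f+h-\sigma\langle B,\cdot\rangle$. Let $\mathcal G$ be a Borel set of certified points. For every Borel set $Z$,

$$\Pr[x_0\in Z]\le e^\varepsilon\Pr[x_1\in Z]+e^{-\Lambda}+\Pr[x_0\notin\mathcal G].$$

*Proof:* Let $\tau=2\Lambda/\varepsilon$ and $\beta=\varepsilon/(4\sqrt\Lambda)$. For $|\omega|\le\tau$, put $T_\omega=\nabla(f+\omega h)/\sigma$.

At $x\in\mathcal G$ we have $\mathcal S-|\omega|\mathcal A\succ0$. So $x$ is the unique global minimizer of $f+\omega h-\sigma\langle T_\omega(x),\cdot\rangle$, and $T_\omega$ is injective on $\mathcal G$. With $\varphi$ the standard Gaussian density, define

$$\pi_\omega(x)=\varphi(T_\omega(x))\,|\det DT_\omega(x)| .$$

Change of variables gives $\int_{\mathcal G}\pi_\omega\le1$. For $\omega\in\{0,1\}$ and Borel $Z\subseteq\mathcal G$, we have $x_\omega\in Z$ exactly when $B\in T_\omega(Z)$. Thus $\pi_\omega$ is the density of $x_\omega$ on $\mathcal G$.

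Fix $x\in\mathcal G$. Letting $E\to0$ in Definition 2 gives $H:=\nabla^2f(x)\succeq\mathcal S$ and $-\mathcal A\preceq\nabla^2h(x)\preceq\mathcal A$. Let $J=H^{-1/2}\nabla^2h(x)H^{-1/2}$. In an eigenbasis of $J$, each eigenvalue is bounded in absolute value by the corresponding diagonal entry of $H^{-1/2}\mathcal AH^{-1/2}$. Since $\mathcal S^{1/2}H^{-1/2}$ is a contraction, $\|J\|\le1/(2\tau)$ and $\|J\|_F\le\beta$.

Set $\psi=\operatorname{tr}J-\langle\nabla f,\nabla h\rangle/\sigma^2$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get

$$\ln(\pi_\omega/\pi_0)\ge\omega\psi-\tfrac32\omega^2\beta^2 .$$

Add this inequality at $\omega=-\tau$ to $\tau$ times the inequality at $\omega=1$. The term $\psi$ cancels, leaving

$$\pi_0\,(\pi_0/\pi_1)^\tau\le e^{3\tau^2\beta^2}\pi_{-\tau}\le e^\Lambda\pi_{-\tau}.$$

Integrating shows that $\{x\in\mathcal G:\pi_0>e^\varepsilon\pi_1\}$ has $\pi_0$-mass at most $e^{\Lambda-\tau\varepsilon}=e^{-\Lambda}$. The claim follows. ■

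*Corollary 1:* Suppose that (7) holds and

$$\sigma t\ge\frac{56\Delta}\varepsilon\max\{\sqrt{d\Lambda},\sqrt r\Lambda\}.\tag{8}$$

Then (2) is $(\varepsilon,\;e^{-\Lambda}+\Pr[B\text{ is not regular}])$-DP.

*Proof:* Suppose record $u$ is replaced by $u'$. Take $f=F$, $h=h_{u'}-h_u$ and $\mathcal A=\mathcal A_u+\mathcal A_{u'}$. Let $\mathcal G$ be the closed set of matrices $Q$ at which $S(Q)\succeq\theta I$ and the bounds of Lemma 3(b) hold for both records. By (4), Lemma 1(c), (8) and $t\le\sqrt d$, its points are certified. By Lemma 3, it contains $\hat Q$ whenever $B$ is regular. The probability of regularity does not depend on $U$. Apply Lemma 4. ■

### D. Implementation

**Algorithm 1: One-off private IMF**

1. Draw a standard Gaussian $B\in\mathbb R^{m\times d}$.
2. Minimize $L(P,Q)-\sigma\langle B,Q\rangle$ over both factors.
3. Release $Q$.

Assume (7) and that $B$ is regular. Then any solver that reaches a second-order stationary point in Step 2 returns $\hat Q$. Indeed, at such a point $P$ is optimal for $Q$, and $\nabla^2F$ is a Schur complement of $\nabla^2L$, so Lemma 3(a) applies.

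Step 2 can also be done by convex programming. Regard $F$ as a convex function of the Gram matrix $K$, and minimize $F(K)-\sigma\langle B,Q\rangle$ subject to $K\succeq QQ^T$. By (3) and $S\succeq\theta I$, every feasible point has value at least $\frac\theta2\|Q-\hat Q\|_F^2$ above that of $(\hat Q\hat Q^T,\hat Q)$.

Inexact solutions are handled as in [14]. Stop within Frobenius distance $\xi$ of $\hat Q$, and add Gaussian noise of scale $\xi/\delta$. This changes the law by at most $\delta/2$ in total variation relative to a post-processing of $\hat Q$. Under Theorem 2 below, the result is $(\varepsilon,6\delta)$-DP for every $\xi>0$.

## V. Theoretical Analyses

### A. Privacy Analysis

*Theorem 2:* For every $\eta\in(0,1]$ there is a constant $C=C(\eta)$ with the following property. Let $\varepsilon,\delta\in(0,1]$, $\Lambda=\ln(4/\delta)$ and $\bar\sigma=\sigma\sqrt\rho/s$. If

$$d\ge(1+\eta)r+C\Lambda,\qquad\sigma\ge\frac{C\Delta}\varepsilon\max\Big\{\sqrt\Lambda,\Lambda\sqrt{\frac rd}\Big\},\qquad n\ge C\nu r^{3/2}(m+d)\bar\sigma,$$

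then Algorithm 1 is $(\varepsilon,\delta)$-DP at the user level.

For $d\ge r\Lambda$, the required noise is $O(\Delta\sqrt\Lambda/\varepsilon)$. This is the order needed to release a *single* gradient of sensitivity $\Delta$ by the Gaussian mechanism.

*Proof:* Take $k=\lceil(1+\eta/3)r\rceil$, $t=\eta\sqrt d/12$, $b=3\sqrt d$ and $\bar b=\sqrt m+2\sqrt d$. Then $g\ge\eta\mu/4$ and $k\le3r$. For $C\ge2$, we also have $k\le(1-\eta/3)d$, so $\sqrt d-\sqrt k\ge2t$.

Apply (1) with $x=t$. For large $C$, the matrix $B$ fails to be regular with probability at most $3e^{-\eta^2d/288}\le3e^{-\Lambda}$. Condition (8) holds for $C\ge672/\eta$.

Substituting $R=\sqrt{\rho r}$ and $\rho\mu=ns/r$ gives

$$\mathcal E=O_\eta\Big(s\bar\sigma r\sqrt d+\frac{s\bar\sigma^2rd(m+d)}n\Big).\tag{9}$$

The ratio of the left side of (7) to its right side is therefore

$$O_\eta\Big(\frac{\nu\bar\sigma r^2(m+d)}{n\sqrt d}+\frac{\nu\bar\sigma^2r^2(m+d)^2}{n^2}\Big)=O_\eta(1/C).$$

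So (7) holds for large $C$. Corollary 1 gives the claim, since $4e^{-\Lambda}=\delta$. ■

The next theorem shows that the threshold at $r$ is a property of the mechanism.

*Theorem 3:* Consider the unweighted model with $r>1$ not an integer, $k=\lfloor r\rfloor$ and $ks\le m$. Fix $d\ge1$ and $\varepsilon\in(0,1]$, and put $q=\max\{1,d-k+1\}$. Let $\delta_n(\sigma)$ be the least $\delta$ for which Algorithm 1 with $n$ users is $(\varepsilon,\delta)$-DP. There are $c_1,c_2>0$, depending only on $m,s,\lambda,d,\varepsilon$, such that for all large $\sigma$,

$$c_1\sigma^{-q}\le\liminf_{n\to\infty}\delta_n(\sigma)\le\limsup_{n\to\infty}\delta_n(\sigma)\le c_2\Big(\frac{\ln\sigma}\sigma\Big)^q .$$

The lower bound holds for every finite $\varepsilon$, with the same $c_1$.

*Proof:* See section C of the appendix. ■

Thus, for $d\le r$, the noise must grow like $1/\delta$, whereas under Theorem 2 it grows at most like $\ln(1/\delta)$.

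As an illustration, take the ML-10M parameters of [1], $\lambda=0.07$ and $m=10681$, and cap each history at $s=500$ items. Then $r\approx9.6$. The exponent $q$ is 1 for $d\le9$ and 12 for $d=20$. This is an asymptotic statement, and our constants are too large to certify that experiment.

### B. Utility Analysis

*Theorem 4:* Under the hypotheses of Theorem 2, the following holds on every dataset with probability at least $1-\delta$. The perturbed loss has exactly one second-order stationary point, and

$$F(\hat Q)-F^*=O_\eta\big(s\bar\sigma(r\sqrt d+d)\big).$$

*Proof:* Apply Lemma 3(a) with the parameters in the proof of Theorem 2. The lower bound on $n$ makes the second term of (9) $O_\eta(s\bar\sigma d)$. ■

For fixed $r,\nu,\eta$ and the smallest permitted $d$ and $\sigma$, the excess is $(s/\varepsilon)\operatorname{polylog}(1/\delta)$. By comparison, the loss itself can be of order $ns$. No private algorithm does essentially better over our class of records.

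*Theorem 5:* Let $r\ge8$, $\varepsilon\le1$, $\delta\le\varepsilon/2000$ and $n\ge r/\varepsilon$. Every $(\varepsilon,\delta)$-DP algorithm that outputs an item matrix has, on some dataset, excess loss at least $s/(16\varepsilon)$ with probability at least $1/300$.

*Proof:* See section D of the appendix. ■

This lower bound uses a Huber-type loss. We do not claim it for the squared loss alone.

## VI. Related Work

Chaudhuri et al. [5] and Kifer et al. [6] analyzed objective perturbation for convex losses by a change of variables, which is also the starting point of Lemma 4. Redberg et al. [7] sharpened the accounting for generalized linear models. Watkins and Arora [12] treated finitely many gradient steps on a strongly convex perturbed objective. Cortild and Cartis [13] obtain curvature by adding a random quadratic term. Without convexity, Neel et al. [11] proved privacy on discrete domains, and on continuous domains after averaging many solutions and adding output noise. We know of no earlier guarantee with exponentially small $\delta$ for the minimizer itself in linearly perturbed non-convex factorization, or of an earlier width threshold for its privacy.

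For matrix factorization, the closest works are [1] and [4], whose proofs fix the user matrix. Theorem 1 concerns joint training and does not contradict those single-update statements. Private Frank–Wolfe [8], private alternating least squares [9] and private factored gradient descent [10] have end-to-end guarantees but add noise in every round. Eliáš et al. [21] stabilize a semidefinite program for private cut release with an explicit log-determinant regularizer. In Lemma 3 the noise plays that role.

Several of our tools are standard. Convexity in the Gram matrix is familiar from multi-task learning [17]. Lemma 1(d) is a quantitative form of the rank-deficiency argument for Burer–Monteiro factorizations [18], [19]. Obtaining exponential moments from a Gaussian change of variables is an idea from Gaussian analysis [20]. The appendix also uses the Davis–Kahan subspace argument and a contact-set argument of Alexandrov–Bakelman–Pucci type.

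## VII. Conclusion

One-off linear noise can protect a fully trained factorization. It cannot give pure DP with vanishing error, and up to the rank threshold it leaves $\delta$ of order $1/\sigma$. Sufficiently far above the threshold, it gives approximate DP at the noise level of one gradient query. We have not determined the least number of users required, optimized the constants, or addressed the privacy of training transcripts.

## Appendix

### A. Proof of Lemma 1

*(a)* The inner problem is strongly convex, so $p_u$ is unique and is $C^1$ in $Q$ by the implicit function theorem. Its optimality condition is $Q^Ta_u=-\rho_up_u$. Differentiation gives

$$\nabla h_u=a_up_u^T+D_uQ=(D_u-a_ua_u^T/\rho_u)Q,$$

which is $C^1$. A nonnegative 1-smooth function satisfies $\|\nabla\ell_u\|^2\le2\ell_u$. Comparing $p_u$ with the zero vector gives $\|a_u\|^2+\rho_u\|p_u\|^2\le2\ell_u(0)\le s$.

*(b)* Drop the index on $\ell,a,p$, and let $x=Qp$. A convex 1-smooth function satisfies $\ell(x')\ge\ell(x)+\langle a,x'-x\rangle+\frac12\|\nabla\ell(x')-a\|^2$ [22, Theorem 2.1.5]. Take $x'=Q'p'$ and complete the square in $p'$:

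$$\ell(Q'p')+\frac{\rho_u}2\|p'\|^2\ge\ell(x)-\langle a,x\rangle-\frac{\|Q'^Ta\|^2}{2\rho_u}+\frac12\|a'-a\|^2 .$$

Equality holds at $Q'=Q$. Therefore

$$h_u(Q')-h_u(Q)\ge\tfrac12\langle D_u-aa^T/\rho_u,\;Q'Q'^T-QQ^T\rangle+\tfrac12\|a'-a\|^2 .\tag{10}$$

Summing gives (3), and taking $Q'=Q+E$ gives (4).

*(c)* By (10), the remainder is at least $-\|E^Ta\|^2/(2\rho_u)$. Keeping the profile $p$ fixed shows that it is at most $\frac12\|Ep\|^2+\frac12\langle E,D_uE\rangle$.

*(d)* Suppose the least eigenvalue of $S=S(Q)$ is $-\xi<0$, with unit eigenvector $z$. Let $Q'=Q+\omega zw^T$. Then

$$N_\omega:=Q'Q'^T-QQ^T=\omega N+\omega^2zz^T,\qquad N=z(Qw)^T+(Qw)z^T .$$

Apply (3) with $Q$ and $Q'$ exchanged:

$$\begin{aligned}F(Q')-F(Q)-\tfrac12\langle S,N_\omega\rangle&\le\sum_u\Big[-\frac{(a_u'-a_u)^TN_\omega(a_u'+a_u)}{2\rho_u}-\frac{\|a_u'-a_u\|^2}2\Big]\\&\le\sum_u\frac{\|N_\omega(a_u'+a_u)\|^2}{8\rho_u^2}.\end{aligned}$$

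Divide by $\omega^2/2$ and let $\omega\to0$. Since $\nabla^2F(Q)\succeq0$ and $\|M(Q)\|\le\nu\mu+\xi$,

$$\xi\le\sum_u\frac{\|Na_u\|^2}{\rho_u^2}\le\frac{\|N\|_F^2\|M(Q)\|}\rho\le\frac{4\|Qw\|^2}\rho(\nu\mu+\xi).$$

Rearrange using $4\|Qw\|^2/\rho\le1/2$.

*(e)* We have $S\succeq\mu I-M$, $M\succeq0$ and $\operatorname{tr}M\le ns/\rho=\mu r$. So the $(k+1)$-th largest eigenvalue of $M$ is at most $\mu r/(k+1)$.

*(f)* Let $Q_0$ minimize $F$ among matrices with $m+1$ columns. Then $S_0Q_0=0$. Also $Q_0w=0$ for some unit vector $w$, so (d) gives $S_0\succeq0$. For any $Q_0$ with these two properties, (3) gives optimality and (5). By (e), $\operatorname{rank}Q_0\le\dim\ker S_0\le\lfloor r\rfloor$. ■

### B. Proof of Lemma 3

Let $\zeta=\sigma\bar b/g$ and $\Pi=I-UU^T$. Insert each of the two terms of $\mathcal E$ separately into (7). Using $t\le\min\{b,\bar b\}$ and $g\le\mu$, we obtain

$$d\zeta^2\le\rho/2048,\qquad8\nu\mu\zeta^2/\rho\le\theta/128 .\tag{11}$$

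Since $R\ge\sqrt\rho$, it follows that $2\sqrt d\,\zeta\le R$ and $\theta\le g\zeta/(4R)\le g/2$.

**Step 1: negative eigenvalues are small.** Let $Q$ be any second-order stationary point of (2), so that $S(Q)Q=\sigma B$. Since $d>k$, there is a unit vector $w$ for which $Qw$ is orthogonal to the lowest $\min\{k,m\}$ eigenvectors of $S(Q)$. Lemma 1(e) gives $g\|Qw\|\le\|S(Q)Qw\|\le\sigma\bar b$, so $\|Qw\|\le\zeta$. By Lemma 1(d) and (11),

$$S(Q)\succeq-(\theta/128)I .\tag{12}$$

**Step 2: excess loss.** Comparing $\hat Q$ with $0$ gives $\frac\mu2\|\hat Q\|_F^2\le\frac\mu2R^2+\sigma\|B\|_F\|\hat Q\|_F$. Hence

$$\|\hat Q\|_F\le R+2\sigma\|B\|_F/\mu .\tag{13}$$

This bound holds for every $B$. For regular $B$ it gives $\|\hat Q\|_F\le R+2\sqrt d\,\zeta\le2R$.

Let $X=F(\hat Q)-F^*$. Since $r\le d$, some $Q^*$ with $d$ columns attains $F^*$. Choose its sign so that $\langle B,Q^*\rangle\ge0$. Then $X\le\sigma\langle B,\hat Q\rangle$. By (5), $\|\Pi\hat Q\|_F^2\le2X/g$. Splitting the inner product along $U$ and $\Pi$ gives

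$$X\le2\sigma b\sqrt kR+\sigma\sqrt d\,\bar b\sqrt{2X/g}\le2\sigma b\sqrt kR+\frac X2+\frac{\sigma^2d\bar b^2}g .$$

Thus $X\le\mathcal E$.

**Step 3: the noise is well conditioned on the low eigenspace of $S$.** Let $A$ and $A_0$ have columns $a_u/\sqrt{\rho_u}$, evaluated at $\hat Q$ and $Q_0$ respectively. Then $S-S_0=A_0A_0^T-AA^T$. By (5), $\|A-A_0\|^2\le2\mathcal E/\rho$. Also $\|A_0\|^2\le\nu\mu$ because $S_0\succeq0$, and $\|A\|^2\le2\nu\mu$ by (12). Using (7),

$$\|S-S_0\|\le4\sqrt{\nu\mu\mathcal E/\rho}\le gt/(8\bar b).$$

Let the columns of $V$ be orthonormal eigenvectors for the eigenvalues of $S$ below $g/2$. If there are none, omit all terms involving $V$. Write $SV=V\Gamma$, where $\|\Gamma\|\le g/2$ by (12). From

$$S_0\Pi V=\Pi V\Gamma-\Pi(S-S_0)V$$

we get $g\|\Pi V\|\le\frac g2\|\Pi V\|+\|S-S_0\|$. So $\|\Pi V\|\le t/(4\bar b)\le1/4$. Every unit vector $z$ in the range of $V$ therefore satisfies

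$$\|B^Tz\|\ge t\sqrt{15/16}-t/4\ge t/2 .\tag{14}$$

**Step 4: positivity and uniqueness.** Let $z$ be a column of $V$, with eigenvalue $\gamma$. Then $\gamma\hat Q^Tz=\sigma B^Tz$, so

$$|\gamma|\,\|\hat Q^Tz\|\ge\sigma t/2 .\tag{15}$$

Hence $|\gamma|\ge\theta$, and (12) forces $\gamma>0$. This proves $S\succeq\theta I$.

Let $Q$ be any second-order stationary point and let $E=Q-\hat Q$. Adding (4) at $Q$ and at $\hat Q$ gives

$$0\ge\langle E,(S+S(Q))E\rangle\ge\tfrac{127}{128}\theta\|E\|_F^2 .$$

So $Q=\hat Q$, which completes part (a).

**Step 5: comparison with one record.** By (15), the eigenvalues in $\Gamma$ satisfy $\sum\gamma^{-2}\le(4R/(\sigma t))^2$. The other eigenvalues contribute at most $2\sqrt m/g\le2\zeta/\sigma\le R/(\sigma t)$ to $\|S^{-1}\|_F$. Thus

$$\|S^{-1}\|_F\le5R/(\sigma t).\tag{16}$$

Take any record, with vectors $a,p$ at $\hat Q$. Write $S^{-1}a=x_1+x_2$, with $x_1$ in the range of $V$ and $x_2$ orthogonal to it. Then $\|x_2\|\le2\|a\|/g\le2\zeta\|a\|/(\sigma t)$.

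Since $\sigma B^TS^{-1}a=\hat Q^Ta=-\rho_up$, inequality (14) gives $\frac{\sigma t}2\|x_1\|\le\rho_u\|p\|+2\zeta\|a\|$. By Lemma 1(a) and (11),

$$\frac{a^TS^{-1}a}{\rho_u}\le\frac{2\|a\|\|p\|+6\zeta\|a\|^2/\rho}{\sigma t}\le\frac{2s}{\sqrt\rho\,\sigma t}.\tag{17}$$

The operator $\mathcal S^{-1/2}\mathcal A_u\mathcal S^{-1/2}$ maps $E$ to $S^{-1}Epp^T+S^{-1/2}(D_u+aa^T/\rho_u)S^{-1/2}E$. Its Frobenius norm is at most

$$\|p\|^2\|S^{-1}\|_F+\sqrt d\,\big(c\|S^{-1}\|_F+a^TS^{-1}a/\rho_u\big).$$

Its operator norm obeys the same bound without the factor $\sqrt d$. Insert (16), (17) and $\|p\|^2R\le\sqrt r\,s/\sqrt\rho$. Since $1\le r\le d$, both bounds in (b) follow. Finally, $\|\nabla h_u\|_F\le s/(2\sqrt\rho)+2cR\le2\Delta$. ■

### C. Proof of Theorem 3

Here $\rho=\lambda m$, $\mu=\lambda n$, $D_u=0$ and $a_u=-(I+QQ^T/\rho)^{-1}y_u$. Both $R$ and $\Delta$ are independent of $n$.

Let $G$ be a $j\times d$ standard Gaussian matrix with $j\le d$. The distance from each row to the span of the others has the $\chi_{d-j+1}$ law. The least of these distances lies between $s_{\min}(G)$ and $\sqrt j\,s_{\min}(G)$. Consequently,

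$$\Pr[s_{\min}(G)<x]=\Theta(x^{d-j+1})\quad\text{as }x\to0 .\tag{18}$$

**Lower bound.** Let $j=\min\{d,k\}$, so that $q=d-j+1$. Take rows $y_1,\dots,y_j$ with disjoint supports of size $s$, and let $U=[y_1,\dots,y_j]/\sqrt s$.

The dataset $Y$ has $n_1=\lfloor(n-1)/j\rfloor$ copies of each of these rows, and all other rows are empty. Its neighbor $Y'$ replaces one empty row by $y_1$. Let $Z$ be the set of matrices that fail the balance test for $Y'$. By Lemma 2, $Z$ has probability zero under $Y'$. So $\delta_n\ge\Pr_Y[\hat Q\in Z]$ for every $\varepsilon$.

Define $\kappa_n,\kappa>0$ by $(1+\kappa_n/\rho)^2=rn_1/n$ and $(1+\kappa/\rho)^2=r/j$. This is possible for large $n$ because $r>j$, and $\kappa_n\to\kappa$. For any $j\times d$ matrix $O$ with orthonormal rows, the matrix $\sqrt{\kappa_n}\,UO$ has $S=\mu(I-UU^T)$. It can therefore serve as $Q_0$ in Lemma 1(f).

Fix $B$ such that $G=U^TB$ has full row rank. The minimizers $\hat Q_n$ on $Y$ are bounded by (13), and

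$$0\le F(\hat Q_n)-F^*\le\sigma\langle B,\hat Q_n\rangle-\sigma\sqrt{\kappa_n}\max_O\langle G,O\rangle .\tag{19}$$

The right side is bounded, while $\mu$ and $n_1$ tend to infinity. By (5), every limit point $\bar Q$ satisfies

$$(I-UU^T)\bar Q=0,\qquad(I+\bar Q\bar Q^T/\rho)^{-1}U=U/(1+\kappa/\rho).$$

Thus $\bar Q=\sqrt\kappa\,UO$ for some $O$ with orthonormal rows. By (19), this $O$ maximizes $\langle G,O\rangle$, so $O=(GG^T)^{-1/2}G$. Hence $\hat Q_n\to\bar Q$.

Let $p$ be the profile of $y_1$ at $\hat Q_n$. It converges to $\sqrt{\kappa s}\,O^Te_1/(\kappa+\rho)$. By Lemma 2 applied to $Y$, the difference of the two sides of (6) for $Y'$ is

$$\sigma\hat Q_n^TB-\rho pp^T\;\longrightarrow\;\sqrt\kappa\,O^T\big[\sigma(GG^T)^{1/2}-c_0e_1e_1^T\big]O,\qquad c_0=\frac{\rho s\sqrt\kappa}{(\kappa+\rho)^2}.$$

Let $v$ be a unit eigenvector for the least eigenvalue of $GG^T$. The limit has a negative eigenvalue if $v_1^2\ge1/j$ and $s_{\min}(G)<c_0/(j\sigma)$. The rows of $G$ are exchangeable, so this event has probability at least $\frac1j\Pr[s_{\min}(G)<c_0/(j\sigma)]$. Fatou's lemma and (18) give the lower bound.

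**Upper bound for $d>k$.** Apply Corollary 1 with

$$\Lambda=d\ln\sigma,\qquad t=\frac{56\Delta\sqrt d\,\Lambda}{\varepsilon\sigma},\qquad b=\bar b=\sqrt m+\sqrt d+\sqrt{2\Lambda}.$$

For large $\sigma$ we have $t\le\sqrt d$, and (8) holds. Since $g=\Theta(n)$, the left side of (7) is $O(n)$ and its right side is $\Theta(n^2)$. So (7) holds for large $n$. By (1) and (18), $\delta_n\le2\sigma^{-d}+O(t^{d-k+1})$, as required.

**Upper bound for $d\le k$.** Put $\Lambda=\ln\sigma$ and $\vartheta=8\sqrt{md}\,s\Lambda/(\rho\varepsilon)$. Take $n$ large enough that $\mu\ge2\vartheta$. Let $\mathcal G$ be the closed set of matrices $Q$ such that

$$F(Q+E)\ge F(Q)+\langle\nabla F(Q),E\rangle+\tfrac\vartheta2\|E\|_F^2\quad\text{for all }E .$$

For $h=h_{u'}-h_u$, Lemma 1(a),(c) gives $\|\nabla h\|_F\le\Delta$ and allows $\mathcal A=(2s/\rho)I$. So for large $\sigma$, every point of $\mathcal G$ is certified with $\mathcal S=\vartheta I$.

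It remains to bound $\Pr[\hat Q\notin\mathcal G]$. Let $x(B')$ minimize $F-\frac\vartheta2\|\cdot\|_F^2-\sigma\langle B',\cdot\rangle$. On a Borel set of full measure, this minimizer is unique and continuous in $B'$. On that set define

$$\Psi(B')=B'+\vartheta x(B')/\sigma .$$

Expanding the minimality inequality shows that $x(B')\in\mathcal G$ and that $x(B')$ is the output of (2) for the noise $\Psi(B')$.

Minimizers are monotone in the linear term: $\langle x(B_1)-x(B_2),B_1-B_2\rangle\ge0$. Thus $\Psi$ does not decrease distances, and so it does not decrease Lebesgue measure. It follows that

$$\Pr[\hat Q\in\mathcal G]\ge\int\varphi(\Psi(B'))\,dB'\ge1-\mathbb E\Big[\frac\vartheta\sigma\|B'\|_F\|x(B')\|_F+\frac{\vartheta^2}{2\sigma^2}\|x(B')\|_F^2\Big],$$

where $B'$ is standard Gaussian. As in (13), $\|x(B')\|_F\le\sqrt2R+4\sigma\|B'\|_F/\mu$. Letting $n\to\infty$, the expectation is $O(\ln\sigma/\sigma)$, uniformly over datasets. Lemma 4 completes the proof. ■

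### D. Proof of Theorem 5

Let $\gamma=\sqrt s/2$. Define $\phi$ to vanish on $[3\gamma,\infty)$, with $\phi'=-\gamma$ on $(-\infty,\gamma]$ and

$$\phi'(\gamma+2\gamma z)=-\gamma(1-3z^2+2z^3)\quad\text{for }z\in[0,1].$$

Then $\phi$ is nonnegative and $C^2$, with $0\le\phi''\le1$. Moreover, $\phi(x)\ge s/2-\gamma x$, with equality for $x\le\gamma$.

Give $N$ users the loss $\phi(x_1)$ and the others the zero loss. Take $\rho_u=\rho$ and $D_u=0$. Let $\kappa$ be the squared norm of the first row of $Q$, and let $N_0=4n/r$. Minimizing over the user profiles gives

$$F(Q)\ge\frac{Ns}2+(N_0-N)\frac{s\kappa}{8\rho},$$

with equality when $\kappa\le\rho$ and the other rows vanish.

Take $N_-=\lfloor N_0\rfloor-\lceil1/\varepsilon\rceil$ and $N_+=\lceil N_0\rceil+\lceil1/\varepsilon\rceil$. Both lie in $[0,n]$, and they differ by at most $5/\varepsilon$. Let $Z=\{\kappa\ge\rho/2\}$. The excess is at least $s/(16\varepsilon)$ on $Z$ when $N=N_-$, and outside $Z$ when $N=N_+$.

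Group privacy gives $\Pr_+[Z]\le e^5(\Pr_-[Z]+5\delta/\varepsilon)$. If both error probabilities were below $1/300$, we would have $299/300<e^5(1/300+1/400)<0.87$, a contradiction. ■

## References

[1] X. Ran, Q. Ye, X. Huang, J. Xu, and H. Hu, "Differentially private implicit matrix factorization," manuscript.

[2] Y. Hu, Y. Koren, and C. Volinsky, "Collaborative filtering for implicit feedback datasets," in *ICDM*, 2008.

[3] S. Rendle, W. Krichene, L. Zhang, and Y. Koren, "Revisiting the performance of iALS on item recommendation benchmarks," arXiv:2110.14037, 2021.

[4] J. Hua, C. Xia, and S. Zhong, "Differentially private matrix factorization," in *IJCAI*, 2015.

[5] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *JMLR*, vol. 12, 2011.

[6] D. Kifer, A. Smith, and A. Thakurta, "Private convex empirical risk minimization and high-dimensional regression," in *COLT*, 2012.

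[7] R. Redberg, A. Koskela, and Y.-X. Wang, "Improving the privacy and practicality of objective perturbation for differentially private linear learners," in *NeurIPS*, 2023.

[8] P. Jain, O. Thakkar, and A. Thakurta, "Differentially private matrix completion revisited," in *ICML*, 2018.

[9] S. Chien, P. Jain, W. Krichene, S. Rendle, S. Song, A. Thakurta, and L. Zhang, "Private alternating least squares: Practical private matrix completion with tighter rates," in *ICML*, 2021.

[10] L. Wang, B. Zhao, and M. Kolar, "Differentially private matrix completion through low-rank matrix factorization," in *AISTATS*, 2023.

[11] S. Neel, A. Roth, G. Vietri, and Z. S. Wu, "Oracle efficient private non-convex optimization," in *ICML*, 2020.

[12] A. Watkins and R. Arora, "Differential privacy of gradient descent on perturbed objectives," arXiv:2610.02716, 2026.

[13] D. Cortild and C. Cartis, "Quadratic objective perturbation: Curvature-based differential privacy," arXiv:2605.05905, 2026.

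[14] R. Iyengar, J. P. Near, D. Song, O. Thakkar, A. Thakurta, and L. Wang, "Towards practical differentially private convex optimization," in *IEEE S&P*, 2019.

[15] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[17] A. Argyriou, T. Evgeniou, and M. Pontil, "Convex multi-task feature learning," *Machine Learning*, vol. 73, 2008.

[18] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM J. Optim.*, vol. 20, 2010.

[19] S. Bhojanapalli, N. Boumal, P. Jain, and P. Netrapalli, "Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form," in *COLT*, 2018.

[20] A. S. Üstünel and M. Zakai, *Transformation of Measure on Wiener Space*. Springer, 2000.

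[21] M. Eliáš, M. Kapralov, J. Kulkarni, and Y. T. Lee, "Differentially private release of synthetic graphs," in *SODA*, 2020.

[22] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
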